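\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\mypar}[1]{\vspace{0.03in}\noindent{\bf #1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Running Consensus Detection over Data Dependent Networks: Tight Bounds on the Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far running consensus detection can lag behind centralized detection when the network topology reacts to the data. With Gaussian observations, running consensus is known to attain the Chernoff information on deterministic networks that are connected over every window of $B$ steps and whose symmetric weights are bounded below. We keep these connectivity and weight conditions on every sample path, and let the links depend on the observations. The error still decays at least at the Chernoff rate, but the delay, taken in the worst case over networks and signal strengths, changes order. For $N$ independent, identical sensors, with fixed $B$ and a fixed weight bound of at most $1/8$, it is $\Theta(N^2)$ for deterministic networks, $\Theta(N^3)$ if the links depend on past observations, and $\Theta(N^3\min\{\ell+1,N\})$ if they may also depend on the next $\ell$ observations. These orders follow from matching upper and lower bounds on the subexponential factor in the error probability, which also cover spatially correlated noise. The lower bounds hold at every sensor, and no observation or message is ever altered.
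\end{abstract}

\section{Introduction}

We study the finite time performance of running consensus detection~\cite{braca08,braca10}. Each of $N$ sensors keeps one decision variable. At every step, it averages this variable with those of its current neighbors and adds a term computed from its new observation. The sign of the variable selects one of two hypotheses.

Our starting point is the result of Bajovi\'c, Jakoveti\'c, Xavier, Sinopoli and Moura~\cite{source}. They consider spatially correlated Gaussian observations and a deterministic sequence of symmetric stochastic weight matrices. The diagonal weights and the positive link weights are at least $w$, and the network is connected over every window of $B$ steps. They prove that the Bayes error probability of sensor $i$ is
\begin{equation}\label{eq:F}
P^e_i(k)=F_i(k)\,e^{-k\C},\qquad \tfrac1k\log F_i(k)\to0,
\end{equation}
where $\C$ is the centralized Chernoff information. They do not analyze $F_i(k)$, but report from simulations that its effect is small and that the best sensor is usually near the centralized detector.

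Two improvements suggest themselves. One is to bound $F_i(k)$. The other is to drop the word ``deterministic,'' since links may be formed by sensors that move or select partners according to what they measure, or may be cut by a jammer that listens. For averaging without new observations, the second improvement is free: the worst case convergence time has order $N^2B/w$ whether or not the weights depend on the data~\cite{noot}.

We show that it is not free for detection, and we find its price. Call $D$ a delay bound if $P_i^e(k)\le2e^{-\C(k-D)}$ at all times and for all signal strengths. For $N\ge4$ independent, identical sensors and $w\le1/8$, the least delay bound valid for a whole class of networks has the following order.
\begin{center}
\begin{tabular}{ll}
\toprule
Weights at time $k$ depend on & Delay\\
\midrule
no observations & $N^2B/w$\\
observations up to $k$ & $N^3B/w$\\
observations up to $k+\ell$, $\ell\ge1$ & $N^3\min\{\ell,N\}/w^2$\\
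all observations & $N^4/w^2$\\
\bottomrule
\end{tabular}
\end{center}
The constants are absolute in the first two rows and depend only on $B$ in the last two. For general Gaussian models, the worst case is multiplied by a normalized noise level $\kappa$. The last row also limits a method of proof: a bound obtained by taking the worst weight sequence separately for each noise realization cannot give a delay of smaller order.

The lower bounds come from networks that sort the sensors by their noise. A simple instance is pairwise gossip on a ladder. After each exchange, the partner with the larger decision variable moves up and the other moves down. With $N^2\ll k\ll N^3$ samples and any prescribed centralized error probability, every sensor on the ladder errs with probability tending to $1/2$. On deterministic networks with the same $B$ and $w$, every sensor attains the centralized error probability in the limit.

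We next review related work. Large deviations results for random networks, with links drawn independently of the observations, appear in~\cite{random,nongauss,inaccuracy}. References~\cite{shahrampour,nou} give finite time upper bounds for related learning rules. For fixed networks and independent sensors, reference~\cite{huang} bounds the ratio of the distributed and centralized error probabilities, and~\cite{scala} computes its limit in the Gaussian case. Reference~\cite{carpentiero} computes the limit for the best decentralized strategy on a fixed graph and interprets it as a learning delay. Oblivious and adaptive adversaries have been separated in robust mean testing~\cite{canonne}, where the adversary corrupts samples.

The closest results are~\cite{scala,carpentiero}. They are exact as $k\to\infty$ for one fixed network and one fixed signal. Our bounds determine orders rather than constants, but they hold at finite times and cover time varying and data dependent networks. The first row of the table is what~\cite{noot,scala} would lead one to expect. The other rows are the main contribution, and we know of no earlier result of this kind. In those rows the decision variables need not be Gaussian, and the weights are correlated with the noise that they multiply, so the moment calculations of~\cite{source,scala} do not apply.

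\mypar{Paper organization} Section~II collects the tools that we borrow. Section~III defines the data and network models. Section~IV gives the centralized benchmark and defines the delay. Section~V states and proves the bounds and solves the ladder example. Section~VI concludes.

\mypar{Notation} We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, $\one$ for the all ones vector, and $J=\one\one^\top/N$. The standard Gaussian tail is $Q(\cdot)$. The positive constants $c$ and $K$ may change from line to line.

\section{Background}

This section recalls a concentration inequality and a variance estimate for averaging.

\subsection{Gaussian concentration}
For a random variable $X\ge0$, write $X\preceq(a,b)$ if
\[
\E\,e^{\lambda X}\le e^{\lambda a+\lambda^2b^2/2}\quad\text{for all }\lambda\ge0 .
\]
If $X\preceq(a,b)$ and $X'\preceq(a',b')$, then $X+X'\preceq(a+a',b+b')$ by H\"older's inequality, whatever the dependence between $X$ and $X'$. Integrating the Chernoff bound shows that $X\preceq(a,b)$ implies $\E X^2\le2a^2+4b^2$. For a centered Gaussian vector $Z$ with covariance $\Sigma$, the concentration of Lipschitz functions \cite[Theorem~5.5]{blm} gives
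\begin{equation}\label{eq:conc}
\|Z\|\preceq\big(\sqrt{\operatorname{tr}\Sigma},\ \sqrt{\|\Sigma\|}\big).
\end{equation}

\subsection{Averaging over one connected window}
For $\phi\in\mathbb R^N$, let $\mathcal V(\phi)=\|(I-J)\phi\|^2$. Let $\mathcal G(\phi)$ be the sum of the squared gaps between consecutive entries of $\phi$ after sorting.

\begin{lemma}[{\cite[Lemmas 3--5 of the arXiv version]{noot}}]\label{lem:noot}
Let $\phi'$ be obtained by applying $B$ doubly stochastic matrices to $\phi$ in succession. Suppose that their diagonals are positive, their positive entries are at least $w$, and the union of their graphs is strongly connected. Then
\[
\mathcal V(\phi)-\mathcal V(\phi')\ \ge\ \frac w2\max\Big\{\mathcal G(\phi),\ \frac{\mathcal V(\phi)}{N^2}\Big\}.
\]
\end{lemma}

\section{Detection model: Data and networks}

The data model is that of~\cite{source}. The network model differs only in that the weights may depend on the data. Throughout, $N\ge4$, $B\ge1$ is an integer, $0<w\le1/8$, and
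\[
\tau:=B/w .
\]

\subsection{Data model}
The observations $y(1),y(2),\ldots\in\mathbb R^N$ are independent and identically distributed (i.i.d.), with law $\mathcal N(m_0,S)$ under $H_0$ and $\mathcal N(m_1,S)$ under $H_1$. Here $m_0\ne m_1$ and $S$ is positive definite. The priors are arbitrary. Sensor $i$ sees $y_i(k)$. Put
\begin{gather*}
v=S^{-1}(m_1-m_0),\qquad \sigma^2=v^\top Sv,\\
\eta(k)=\operatorname{Diag}(v)\big(y(k)-\tfrac12(m_0+m_1)\big).
\end{gather*}
The covariance of $\eta(k)$ is $S^\eta=\operatorname{Diag}(v)S\operatorname{Diag}(v)$. Since $\one^\top S^\eta\one=\sigma^2$, we have $\|S^\eta\|\ge\sigma^2/N$. For $\kappa\ge1$, let $\mathcal M(\kappa)$ be the class of models with
\begin{equation}\label{eq:kappa}
\|S^\eta\|\le\kappa\sigma^2/N .
\end{equation}
Every model belongs to some $\mathcal M(\kappa)$. Our lower bounds use the \emph{equicorrelated model}
\begin{equation}\label{eq:equi}
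m_1=-m_0=\mu\one,\qquad S=J+\kappa(I-J),\qquad\mu>0 .
\end{equation}
It has $v=2\mu\one$ and $\sigma^2=4\mu^2N$, and it meets \eqref{eq:kappa} with equality. For $\kappa=1$, its sensors are independent and identical.

\subsection{Network model}
The graph of a symmetric matrix $W$ has the edges $\{i,j\}$ with $W_{ij}>0$.

\begin{assumption}\label{ass}
On every sample path:
\begin{enumerate}
\item each $W(k)$ is symmetric and stochastic;
\item its diagonal entries and its positive entries are at least $w$;
\item the graphs of any $B$ consecutive matrices have a connected union.
\end{enumerate}
\end{assumption}

\begin{definition}
A \emph{schedule} is a sequence $\{W(k)\}$ that satisfies Assumption~\ref{ass}. It has \emph{type} $\mathrm{det}$ if it is deterministic. It has type $\ell\in\{0,1,\ldots,\infty\}$ if each $W(k)$ is a measurable function of the $y(j)$ with $j\le k+\ell$ and of a random seed. The seed is independent of the data and of the hypothesis.
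\end{definition}

Type $0$ schedules are causal. They include every rule that selects links from the current decision variables. Type $\ell\ge1$ describes a scheduler that learns the observations $\ell$ steps before the detector processes them.

\section{Centralized benchmark and delay}

The centralized log-likelihood ratio is $\Lambda(k)=\sum_{j\le k}\one^\top\eta(j)$. It is Gaussian with variance $k\sigma^2$, and its mean is $-k\sigma^2/2$ under $H_0$ and $k\sigma^2/2$ under $H_1$. The Chernoff information is $\C=\sigma^2/8$. The test with threshold zero has error probability
\[
Q(\gamma)\le e^{-k\C},\qquad \gamma:=\sigma\sqrt k/2=\sqrt{2k\C}.
\]

We ask how many more samples a sensor needs to obtain this guarantee, up to a factor of two. The following is a worst case, finite time analogue of the learning delay of~\cite{carpentiero}.

\begin{definition}
The \emph{delay} $D_\ell$ is the infimum of the numbers $D$ such that
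\[
P_i^e(k)\le2e^{-\C(k-D)}
\]
for all models in $\mathcal M(\kappa)$, all schedules of type $\ell$, all sensors $i$, and all $k\ge1$. Here $P^e_i(k)$ is the Bayes error probability of the detector defined next.
\end{definition}

\section{Distributed detection: Tight bounds}

\subsection{Running consensus and the main result}
The detector of~\cite{source} starts from $x(1)=N\eta(1)$ and iterates
\[
x(k+1)=\frac k{k+1}W(k)x(k)+\frac N{k+1}\eta(k+1).
\]
Sensor $i$ accepts $H_1$ if and only if $x_i(k)>0$. Let $\Phi(k,j)=W(k-1)\cdots W(j)$, with $\Phi(k,k)=I$. Then
\begin{equation}\label{eq:split}
\begin{split}
k\,x(k)&=\Lambda(k)\one+d(k),\\
d(k)&:=N\sum_{j=1}^k(\Phi(k,j)-J)\,\eta(j).
\end{split}
\end{equation}
As in \eqref{eq:F}, put $F_i(k)=e^{k\C}P^e_i(k)$. Define
\[
T_{\mathrm{det}}=\kappa\tau N^2,\qquad
T_\ell=\kappa\tau N^3\Big(1+\frac{\min\{\ell,N\}}{w}\Big)
\]
for $\ell=0,1,\ldots,\infty$. For every type $\ell$, including $\mathrm{det}$, define
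\[
\Psi_\ell=\C\,T_{\mathrm{det}}+\sqrt{\C\,T_\ell}.
\]

\begin{theorem}\label{thm}
Let $N\ge4$, $w\le1/8$, $\kappa\ge1$, and let $\ell$ be any type.
\begin{enumerate}
\item For every model in $\mathcal M(\kappa)$, every schedule of type $\ell$, and all $i$ and $k$,
\[
\log F_i(k)\le K\Psi_\ell .
\]
\item For the model \eqref{eq:equi} with any $\mu>0$, there are a schedule of type $\ell$ and a time $k$ such that
\[
\min_i\ \log F_i(k)\ge c\,\Psi_\ell-K .
\]
\end{enumerate}
The constants are absolute for types $\mathrm{det}$ and $0$. For $\ell\ge1$ they depend only on $B$.
\end{theorem}

We prove the two parts in subsections V-B and V-C, and deduce the order of the delay in subsection V-D.

\subsection{Proof of the upper bound}
We need two lemmas. The first says how quickly the influence of an old observation spreads out. It holds on every sample path. Its proof combines Lemma~\ref{lem:noot} with Nash's argument; see~\cite{nash} for that argument in the setting of inhomogeneous Markov chains.

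\begin{lemma}\label{lem:decay}
Under Assumption~\ref{ass}, for $n\ge1$, every row of $\Phi(k,k-n)-J$ has norm at most $b_n$, where
\[
b_n^2=3\sqrt{\tau/n}\ \exp\!\big(-n/(4\tau N^2)\big).
\]
Moreover, $\sum_{n\ge1}b_n^2\le K\tau N$.
\end{lemma}

\begin{proof}
By symmetry, the squared norm of row $i$ is $\mathcal V(W(k-n)\cdots W(k-1)e_i)$. We follow this probability vector as the matrices are applied. Initially $\mathcal V\le1$, and $\mathcal V$ never increases.

Let $\phi$ be a probability vector and $f=(I-J)\phi$. Then $\mathcal V=\phi^\top f\le\max_jf_j$. Sort $f$ in decreasing order, and let $f^+$ be its positive part. Since $f_N^+=0$, the Cauchy--Schwarz inequality gives
\[
(f^+_1)^2=\sum_{j<N}(f_j^+-f^+_{j+1})(f_j^++f^+_{j+1})\le2\sqrt{\mathcal G\mathcal V}.
\]
Hence $\mathcal G\ge\mathcal V^3/4$. By Lemma~\ref{lem:noot}, a window of $B$ steps multiplies $\mathcal V$ by at most $1-w\mathcal V^2/8$, and so it increases $\mathcal V^{-2}$ by at least $w/4$. It also multiplies $\mathcal V$ by at most $e^{-w/(2N^2)}$.

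Use the first estimate for $m=\lfloor n/(2B)\rfloor$ windows and the second for the next $m$. This gives
\[
\mathcal V\le(1+mw/4)^{-1/2}e^{-mw/(2N^2)}\le b_n^2,
\]
because $m\ge n/(2B)-1$. The last claim follows by comparing the sum with an integral.
\end{proof}

The second lemma bounds the noise that a scheduler can accumulate in $n$ steps. It does not use connectivity.

\begin{lemma}\label{lem:block}
Let $\xi(1),\ldots,\xi(n)$ have law $\mathcal N(0,\Sigma)$ in $\mathbb R^N$, with $\|\Sigma\|\le q$. Suppose that, for a filtration $\{\mathcal F_t\}$, each $\xi(t)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Let $W_t$ be $\mathcal F_{t-1+\ell}$-measurable and satisfy parts 1) and 2) of Assumption~\ref{ass}. If $u(0)=0$ and $u(t)=W_tu(t-1)+\xi(t)$, then
\[
\|u(n)\|\preceq\Big(2\sqrt{qNn\big(1+\tfrac{\min\{\ell,\sqrt{wn}\}}w\big)},\ 2\sqrt{qn}\Big).
\]
\end{lemma}

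\begin{proof}
For any unit vector $\psi_n$, define $\psi_{t-1}=W_t\psi_t$. The eigenvalues $\lambda$ of $W_t$ lie in $[2w-1,1]$, where $(1-\lambda)^2\le(1-\lambda^2)/w$. Therefore, on every sample path,
\begin{equation}\label{eq:energy}
\sum_{t=1}^n\|\psi_t-\psi_{t-1}\|^2\le\frac{\|\psi_n\|^2-\|\psi_0\|^2}w\le\frac1w .
\end{equation}

\emph{Case $\ell>\sqrt{wn}$.} Let $L$ be the Laplacian of the path on $n$ vertices, and put $G=I/n+wL$. Stack $\psi_1,\ldots,\psi_n$ into $\psi$ and $\xi(1),\ldots,\xi(n)$ into $\xi$. By \eqref{eq:energy} and $\|\psi_t\|\le1$, we have $\psi^\top(G\otimes I)\psi\le2$. Also $\psi_n^\top u(n)=\psi^\top\xi$. Maximizing over $\psi_n$,
\[
\|u(n)\|\le\sqrt2\,\|(G^{-1/2}\otimes I)\xi\| .
\]
The vector on the right does not involve the $W_t$. It is Gaussian with covariance $G^{-1}\otimes\Sigma$. The eigenvalues of $L$ are $4\sin^2(\pi j/(2n))\ge4j^2/n^2$, for $0\le j<n$. Thus $\|G^{-1}\|=n$ and
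\[
\operatorname{tr}G^{-1}\le n+\int_0^\infty\!\!\frac{dx}{1/n+4wx^2/n^2}\le n\Big(1+\frac{\sqrt{wn}}w\Big).
\]
The claim follows from \eqref{eq:conc}.

\emph{Case $\ell\le\sqrt{wn}$.} We add to the state the noise that the scheduler has already seen. Let
\[
g(t)=\sum_{j=t+1}^{\min\{t+\ell,n\}}\xi(j).
\]
Then $u(t)+g(t)=u'(t)+u''(t)$, where $u'(0)=g(0)$, $u''(0)=0$, and
\begin{align*}
u'(t)&=W_tu'(t-1)+\xi(t+\ell)\,1_{\{t+\ell\le n\}},\\
u''(t)&=W_tu''(t-1)+(I-W_t)g(t-1).
\end{align*}
Since $g(n)=0$, we have $u(n)=u'(n)+u''(n)$.

To bound $u'$, fix $\lambda\ge0$ and put $h_j(z)=\E\exp(\lambda\|z+\sqrt{jq}\,Z\|)$, with $Z\sim\mathcal N(0,I)$. This function is convex and rotation invariant, so it is nondecreasing in $\|z\|$. Hence $h_j(W_tz)\le h_j(z)$. By Jensen's inequality, after adding independent $\mathcal N(0,qI-\Sigma)$ noise, $\E h_j(z+\xi(t))\le h_{j+1}(z)$ for each fixed $z$. The vector $\xi(t+\ell)$ is independent of $(W_t,u'(t-1))$. Removing the $n$ noise terms one at a time, latest first, gives $\E h_0(u'(n))\le h_n(0)$. By \eqref{eq:conc},
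\[
\|u'(n)\|\preceq(\sqrt{qNn},\sqrt{qn}).
\]

To bound $u''$, note that $\psi_n^\top u''(n)=\sum_t(\psi_t-\psi_{t-1})^\top g(t-1)$. By \eqref{eq:energy}, $\|u''(n)\|\le\|g\|/\sqrt w$, where $g$ stacks $g(0),\ldots,g(n-1)$. The Gaussian vector $g$ is a sum of $\ell$ shifts of $\xi$. Its covariance has norm at most $q\ell^2$ and trace at most $qNn\ell$. As $\ell^2\le wn$,
\[
\|u''(n)\|\preceq(\sqrt{qNn\ell/w},\sqrt{qn}).
\]
Adding the two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}, part 1]
Condition on the seed and on the observations after time $k$. The bounds below do not depend on their values.

Let $P_*$ be the law under which $y(1),\ldots,y(k)$ are i.i.d.\ $\mathcal N((m_0+m_1)/2,S)$. Its density is $e^{\Lambda(k)/2+k\C}$ relative to $H_0$, and $e^{-\Lambda(k)/2+k\C}$ relative to $H_1$. Apply Markov's inequality to $e^{kx_i(k)/2}$ under $H_0$ and to $e^{-kx_i(k)/2}$ under $H_1$. By \eqref{eq:split}, both error probabilities are at most
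\begin{equation}\label{eq:tilt}
e^{-k\C}\max_\pm\E_*e^{\pm d_i(k)/2}.
\end{equation}
Under $P_*$, the $\eta(j)$ are i.i.d.\ $\mathcal N(0,S^\eta)$, and $\|S^\eta\|\le q:=\kappa\sigma^2/N$.

For type $\mathrm{det}$, $d_i(k)$ is centered Gaussian under $P_*$. By Lemma~\ref{lem:decay},
\begin{equation}\label{eq:detvar}
\operatorname{Var}d_i(k)\le N^2q\Big(1+\sum_nb_n^2\Big)\le K\sigma^2T_{\mathrm{det}},
\end{equation}
and the claim follows from \eqref{eq:tilt}.

For the other types, group the observations by age. For each power of two $n=1,2,4,\ldots$ with $n<k$, let
\[
u_n=\sum_{j=\max\{1,k-2n+1\}}^{k-n}\Phi(k-n,j)\,\eta(j).
\]
This group contributes $N(\Phi(k,k-n)-J)u_n$ to $d(k)$. By Lemma~\ref{lem:decay}, on every sample path,
\[
|d_i(k)|\le N\|\eta(k)\|+N\sum_nb_n\|u_n\| .
\]
Lemma~\ref{lem:block} applies to each $u_n$, with at most $n$ steps. Write $\chi=n/(\tau N^2)$. Then
\begin{align*}
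b_n\sqrt n&=\sqrt{3\tau N}\,\chi^{1/4}e^{-\chi/8},\\
\min\{\ell,\sqrt{wn}\}&\le(1+\sqrt\chi)\min\{\ell,N\sqrt B\}.
\end{align*}
The sum of $\chi^{1/4}(1+\sqrt\chi)^{1/2}e^{-\chi/8}$ over any geometric progression of ratio two is at most an absolute constant. Adding the bounds for the groups gives
\begin{equation}\label{eq:dbound}
|d_i(k)|\preceq\big(K\sigma\sqrt{T_\ell},\ K\sigma\sqrt{T_{\mathrm{det}}}\big)\quad\text{under }P_* .
\end{equation}
The constant depends on $B$ only through the step $\min\{\ell,N\sqrt B\}\le\sqrt B\min\{\ell,N\}$, which is not needed when $\ell=0$. Insert \eqref{eq:dbound} into \eqref{eq:tilt} and use $\sigma^2=8\C$.
\end{proof}

\subsection{Proof of the lower bound}
We now work in the model \eqref{eq:equi}. Write its noise as $J\xi(t)+\sqrt\kappa(I-J)\xi(t)$, with $\xi(t)$ i.i.d.\ $\mathcal N(0,I)$. Define
\[
r(0)=0,\qquad r(t+1)=W(t)r(t)+\xi(t+1),
\]
where $W(0)$ has no effect, and put $R(k)=(I-J)r(k)$. Then
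\begin{equation}\label{eq:dR}
d(k)=\sigma\sqrt{\kappa N}\,R(k).
\end{equation}
Call a schedule \emph{relative} if it uses the data only through the vectors $(I-J)y(t)=\sqrt\kappa(I-J)\xi(t)$. For a relative schedule, $d(k)$ is independent of $\Lambda(k)$, and it has the same law under $H_0$, $H_1$ and $P_*$. Such a schedule has no information about the hypothesis.

\begin{lemma}\label{lem:spread}
For each $\ell\in\{0,1,\ldots,\infty\}$, there is a relative schedule of type $\ell$ for which $R(k)$ has exchangeable entries and, for all $k\ge\tau N^2$,
\[
\E|R_i(k)|\ge
\begin{cases}
cN\sqrt\tau,&\ell=0,\\
cN\sqrt{\min\{\ell,N\}}\,/\,w,&\ell\ge1.
\end{cases}
\]
The constant $c$ is absolute.
\end{lemma}

Before the proof, we set up the matrices that it uses. The sensors occupy \emph{seats} $1,\ldots,N$. The initial seating is uniformly random, and later seatings depend on the data. Weight matrices are written in the coordinates of the current seating, and $z(t)$ is the vector $r(t)$ listed by seat.

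For $p\in\{0,1\}$, a \emph{$p$-pair} is a set $\{n,n+1\}$ with $1\le n<N$ and $n\equiv p\pmod2$. Sums marked $n\equiv p$ range over these $n$. Let $\delta_n=e_n-e_{n+1}$. Let $M_p$ average the two entries in each $p$-pair and leave unpaired seats unchanged.

Put $\rho=\cos(\pi/N)$ and $s=\sin(\pi/N)$. Define $a^p\in\mathbb R^N$ by $a^p_n=\cos(\pi n'/N)$, where $n'$ is the element of $\{n-1,n\}$ with parity $p$. The vector $a^p$ is constant on each $p$-pair. The cosine addition formula gives
\begin{equation}\label{eq:trig}
a^{1-p}=\rho\,a^p+s\sum_{n\equiv p}\sin(\pi n/N)\,\delta_n ,
\end{equation}
including at unpaired end seats. Hence $M_pa^p=a^p$ and $M_pa^{1-p}=\rho a^p$. Using \eqref{eq:trig} for both values of $p$ shows that $\one^\top a^p=0$. For $n\equiv p$,
\begin{equation}\label{eq:steps}
\delta_n^\top a^p=0,\qquad\delta_n^\top a^{1-p}=2s\sin(\pi n/N).
\end{equation}
Telescoping gives
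\begin{equation}\label{eq:tele}
2s\sum_{n\equiv p}\sin(\pi n/N)=a^{1-p}_1-a^{1-p}_N\ge2\rho\ge\sqrt2 .
\end{equation}

Finally, let $\theta=8w\le1$ and
\[
A_p=M_pM_{1-p}M_p,\qquad V_p=(1-\theta)I+\theta A_p .
\]
The matrix $A_p$ is symmetric and stochastic, and its entries are multiples of $1/8$. It is positive on the diagonal and at all positions $(n,n+1)$. Thus, if $\Pi$ is a permutation matrix that swaps some of the $p$-pairs, then
\begin{equation}\label{eq:adm}
(1-\theta)\Pi+\theta A_p
\end{equation}
satisfies parts 1) and 2) of Assumption~\ref{ass} and has a connected graph. Taking $\Pi=I$ gives $V_p$, for which
\begin{equation}\label{eq:V}
\begin{split}
V_pa^p&=(1-\theta s^2)a^p,\\
V_pa^{1-p}&=(1-\theta)a^{1-p}+\theta\rho^3a^p,\\
V_p\delta_n&=(1-\theta)\delta_n\qquad(n\equiv p).
\end{split}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
The rules below only compare values between seats, so they are relative. They never use sensor labels, so the uniform initial seating makes $R(k)$ exchangeable. Since $\one^\top a^p=0$ and $|a^p_n|\le1$,
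\begin{equation}\label{eq:test}
\E|R_i(k)|\ge N^{-1}\,\E\big[(a^p)^\top z(k)\big],\qquad p=0,1 .
\end{equation}

\emph{Step 1: the causal schedule.} Let $m=\lceil1/\theta\rceil$. Starting at time $0$, divide time into epochs of length $mB$, numbered $j=0,1,\ldots$. In epoch $j$, let $p=j\bmod2$ and keep the seating fixed. Use $W(t)=V_p$ when $B$ divides $t$, and $W(t)=I$ otherwise. At time $(j+1)mB$, reseat each $p$-pair so that the larger value of $r$ has the lower numbered seat. This is a schedule of type $0$.

Let $Y_j=(a^p)^\top z(jmB)$, evaluated after reseating, so that $Y_0=0$. Let $z^-$ be the vector at time $(j+1)mB$ before reseating. By \eqref{eq:trig},
\[
Y_{j+1}=\rho\,(a^p)^\top z^-+s\sum_{n\equiv p}\sin(\pi n/N)\,|\delta_n^\top z^-| .
\]
Given the history at the start of the epoch, $z^-$ is Gaussian. By \eqref{eq:V}, $(a^p)^\top z^-$ has conditional mean $(1-\theta s^2)^mY_j$. For $n\equiv p$, the conditional variance of $\delta_n^\top z^-$ is
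\[
2B\sum_{t=0}^{m-1}(1-\theta)^{2t}\ge(1-e^{-2})B/\theta\ge c\tau .
\]
So $\E|\delta_n^\top z^-|\ge c\sqrt\tau$, whatever the conditional mean. With \eqref{eq:tele},
\[
\E Y_{j+1}\ge\rho(1-\theta s^2)^m\,\E Y_j+c\sqrt\tau .
\]
Since $\theta m\le2$ and $s^2\le\min\{1/2,\pi^2/N^2\}$, the coefficient of $\E Y_j$ is at least $e^{-K/N^2}$. Hence $\E Y_j\ge cN^2\sqrt\tau$ for all $j\ge N^2$.

As $mB\le\tau/4$, any time $k\ge\tau N^2$ lies in an epoch $j\ge N^2$. Within that epoch, the mean of $(a^p)^\top z$ stays above $(1-\theta s^2)^m\E Y_j\ge c\,\E Y_j$. Now \eqref{eq:test} proves the case $\ell=0$.

\emph{Step 2: moving sensors without moving values.} For $\ell\ge1$, at each time $t$ use the matrix \eqref{eq:adm} with $p=t\bmod2$ and a permutation $\Pi=\Pi_t$ to be chosen. Then let the sensors in the swapped pairs exchange seats. Because $\Pi_t^2=I$ and $\Pi_tA_p=A_p$,
\[
z(t+1)=V_p\,z(t)+\hat\xi(t+1),
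\]
where $\hat\xi(t+1)$ is $\xi(t+1)$ listed by the new seating. The matrices in this recursion are deterministic. The choice of $\Pi_t$ only decides which seat receives which noise.

Put $\psi_k=a^0$ and $\psi_t=V_{t\bmod2}\,\psi_{t+1}$. Then
\begin{equation}\label{eq:gain}
\E\big[(a^0)^\top z(k)\big]=\sum_{t=1}^k\psi_t^\top\E\hat\xi(t).
\end{equation}
By \eqref{eq:V}, $\psi_t=\alpha^0_ta^0+\alpha^1_ta^1$ with nonnegative coefficients, and
\begin{equation}\label{eq:mass}
\alpha^0_t+\alpha^1_t\ge\big(1-\theta(1-\rho^3)\big)^{k-t}\ge c
\end{equation}
whenever $k-t\le N^2/w$. Here we used $1-\rho^3\le\min\{2/3,15/N^2\}$. Note that $k\ge N^2/w$.

\emph{Step 3: the case $1\le\min\{\ell,N\}<32$.} Choose $\Pi_t$ so that, in each $p$-pair, the sensor with the larger entry of $\xi(t+1)$ takes the lower numbered seat. This needs one step of lookahead. The maximum of two independent standard Gaussians has mean $1/\sqrt\pi$, so
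\begin{equation}\label{eq:pairmean}
\E\hat\xi(t+1)=\pi^{-1/2}\sum_{n\equiv p}\delta_n .
\end{equation}
By \eqref{eq:steps} and \eqref{eq:tele}, the terms $t+1$ and $t$ of \eqref{eq:gain} are at least $c\,\alpha_{t+1}^{1-p}$ and $c\,\alpha^p_t$, respectively. By \eqref{eq:V}, $\alpha_t^p\ge\alpha^p_{t+1}/2$. Thus all terms are nonnegative, and any two consecutive terms in the range of \eqref{eq:mass} sum to at least $c$. So \eqref{eq:gain} is at least $cN^2/w$, and \eqref{eq:test} gives the claim.

\emph{Step 4: the case $\min\{\ell,N\}\ge32$.} Let $h=\lfloor\min\{\ell,N\}/8\rfloor\ge4$. Split the seats into consecutive groups of size $h$, leaving fewer than $h$ seats ungrouped. Split time into epochs of length $3h$. At the start $t_0$ of an epoch, the scheduler can compare the entries of
\[
U=\sum_{t=t_0+2h+1}^{t_0+3h}\xi(t),
\]
because $3h\le\ell$.

During the first $2h$ steps of the epoch, $\Pi_t$ swaps each $p$-pair that lies inside a group and is not in decreasing order of $U$. This is odd--even transposition sort, which sorts $h$ items in $h$ rounds \cite[Section~5.3.4]{knuth}. So $2h$ rounds sort every group, whichever parity comes first. During the last $h$ steps, $\Pi_t=I$.

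Throughout the epoch, the seating is a function of $U$ and of the seating at $t_0$. The latter is independent of the noise after $t_0$. Hence $\E\hat\xi(t)=0$ for $t_0<t\le t_0+2h$.

For $t_0+2h<t\le t_0+3h$, we have $\E[\xi(t)\mid U]=U/h$. Thus $\E\hat\xi(t)$ vanishes on ungrouped seats. On each group it equals $1/h$ times the expected decreasing order statistics of $h$ i.i.d.\ $\mathcal N(0,h)$ variables. Write $\E\hat\xi(t)=\sum_n\beta_n\delta_n$, where $\beta_n$ is the sum of its first $n$ entries. Each group sums to zero. If $n$ is the $j$th seat of its group, then
\[
\beta_n\ge\min\{j,h-j\}/\sqrt{\pi h}.
\]
Indeed, for $j\le h/2$, the sum of the $j$ largest variables is at least the sum of the maxima of $j$ disjoint pairs. The case $j>h/2$ follows from the symmetry of the Gaussian law.

By \eqref{eq:steps}, every $\delta_n^\top a^p$ is nonnegative. It is at least $c/N$ for every second $n$ in $[N/4,3N/4]$. At least $N/(2h)-2\ge N/(4h)$ groups lie in that interval. The sum of $\min\{j,h-j\}$ over the $j$ of either parity is at least $ch^2$. Therefore, for both values of $p$,
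\[
(a^p)^\top\E\hat\xi(t)\ge c\cdot\frac Nh\cdot\frac1N\cdot\frac{h^2}{\sqrt h}=c\sqrt h .
\]
At least a quarter of the times in the range of \eqref{eq:mass} lie in the last third of an epoch, and no term of \eqref{eq:gain} is negative. So \eqref{eq:gain} is at least $cN^2\sqrt h/w$. Applying \eqref{eq:test} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}, part 2]
We first obtain the term $\C T_{\mathrm{det}}$ from the slow cycle of \cite[Proposition~2]{noot}. When $B$ divides $t$, let $W(t)$ be $I$ minus $w$ times the Laplacian of the $N$-cycle. Otherwise let $W(t)=I$. This schedule belongs to every type.

The cycle matrix is circulant and has the eigenvalue $1-4ws^2\ge e^{-Kw/N^2}$ on $\one^\perp$. For $k\ge\tau N^2$, every $R_i(k)$ is therefore centered Gaussian with variance at least
\[
\frac1N\sum_{n=0}^{k-1}(1-4ws^2)^{2(n/B+1)}\ge c\tau N .
\]
Take $k=\lceil T_{\mathrm{det}}\rceil$. By \eqref{eq:dR}, $\operatorname{Var}d_i(k)\ge c\sigma^2k$. Since $d_i(k)$ is independent of $\Lambda(k)$, we get $P_i^e(k)\ge Q(\gamma/\sqrt{1+c})$. The bound $Q(x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}$, valid for $x\ge0$, yields
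\begin{equation}\label{eq:low1}
\log F_i(k)\ge c\gamma^2-K\ge c\,\C T_{\mathrm{det}}-K .
\end{equation}
This settles type $\mathrm{det}$, because $\Psi_{\mathrm{det}}\le2\C T_{\mathrm{det}}+1$.

For the other types, use the schedule of Lemma~\ref{lem:spread}, and let $k\ge\tau N^2$. That lemma and \eqref{eq:dR} give $\E|d_i(k)|\ge c\sigma\sqrt{T_\ell}$, where $c$ depends on $B$ only if $\ell\ge1$. The entries of $d(k)$ are exchangeable and sum to zero, so $\E d_i(k)=0$. The positive and negative parts of $d_i(k)$ thus have equal means. By \eqref{eq:dbound}, $\E d_i(k)^2\le K\sigma^2T_\ell$. The Paley--Zygmund inequality, applied to each part, gives constants $c_1,c_2\in(0,1)$ with
\[
P\big(\pm d_i(k)>c_1\sigma\sqrt{T_\ell}\big)\ge c_2
\]
for both signs. By the independence of $d_i(k)$ and $\Lambda(k)$,
\begin{equation}\label{eq:low2}
P^e_i(k)\ge c_2\,Q\big(\gamma-c_1\sqrt{T_\ell/k}\big),\qquad k\ge\tau N^2 .
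\end{equation}
Take $k=\lceil T_\ell\rceil$, so that $\sqrt{T_\ell/k}\ge1/2$. Integrating the Gaussian density over $[\gamma-c_1/2,\gamma-c_1/4]$ gives $P_i^e(k)\ge c\exp(-\gamma^2/2+c_1\gamma/4)$. Hence
\begin{equation}\label{eq:low3}
\log F_i(k)\ge c\sqrt{\C T_\ell}-K .
\end{equation}
Both \eqref{eq:low1} and \eqref{eq:low3} hold for every $i$. Choose the schedule and time that give the larger bound.
\end{proof}

\subsection{The order of the delay}

\begin{corollary}\label{cor}
Let $N\ge4$, $w\le1/8$ and $\kappa\ge1$. For every type $\ell$,
\[
c\,T_\ell\le D_\ell\le K\,T_\ell ,
\]
with constants that are absolute for types $\mathrm{det}$ and $0$, and depend only on $B$ otherwise.
\end{corollary}

\begin{proof}
Since $T_{\mathrm{det}}\le T_\ell$, part 1 of Theorem~\ref{thm} and the arithmetic--geometric mean inequality give $\log F_i(k)\le\log2+K\C T_\ell$. This is the upper bound.

For the lower bound, take $c$ and $K$ from part 2, and choose a constant $A$ with $c\sqrt A-K\ge1+\log2$. Choose $\mu$ so that $\C=A/T_\ell$. Some schedule and time then have $F_i(k)\ge2e$. Hence $\C D_\ell\ge1$, that is, $D_\ell\ge T_\ell/A$.
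\end{proof}

\mypar{Remarks on Corollary~\ref{cor}} The bound in part 1 of Theorem~\ref{thm} does not depend on $k$. So the error decays at least at rate $\C$ under every schedule, and the exponent does not reveal the loss found here.

The loss concerns weak signals. For fixed $\kappa$, $B$ and $w$, the second term of $\Psi_\ell$ dominates when $\C$ is below order $\min\{\ell+1,N\}/N$. For stronger signals, data dependence does not change the order of $\Psi_\ell$. Weak signals are the relevant case when the target error probability is fixed, because the centralized detector then uses order $1/\C$ samples. For example, if $\tau N^2\le k\le c_1^2T_\ell/\gamma^2$, then \eqref{eq:low2} shows that every sensor errs with probability at least $c_2/2$, however small the centralized error $Q(\gamma)$ is. Selecting the best sensor does not help.

The lower bounds concern running consensus, not all detectors. If the sensors relay all observations, each of them knows $\Lambda(k-(N-1)B)$ at time $k$, under any schedule.

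\subsection{An exactly solvable example: Gossip on a ladder}
Take $\kappa=1$ in \eqref{eq:equi}, and start from a uniformly random seating. Use $W(t)=M_p$ with $p=t\bmod2$. Once $y(t+1)$ has been incorporated, the two partners in each $p$-pair compare their decision variables, and the larger takes the lower numbered seat. This \emph{ladder} is a relative schedule of type $0$ with $B=2$. All its positive weights are $1/2$ or $1$.

\begin{proposition}\label{prop}
Let $N\to\infty$, with $k/N^2\to\infty$ and $k/N^3\to\nu\in[0,\infty)$. Choose $\mu$ so that $\gamma$ stays fixed. On the ladder, every sensor satisfies
\[
P_i^e(k)\to\frac12\int_{-1}^1Q\Big(\gamma+\frac u{\sqrt{\pi\nu}}\Big)\,du ,
\]
where the limit is $1/2$ if $\nu=0$. Under deterministic schedules with fixed $B$ and $w$, $P^e_i(k)\to Q(\gamma)$.
\end{proposition}

\begin{proof}
The last statement follows from \eqref{eq:detvar}, since $d_i(k)$ is centered and has variance $o(\sigma^2k)$.

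On the ladder, partners hold equal values after averaging, so their comparison is a comparison of their new noise. Hence $z(t+1)=M_pz(t)+\hat\xi(t+1)$, where $\hat\xi(t+1)$ is a standard Gaussian vector sorted within each $p$-pair. These vectors are independent over time and have the mean \eqref{eq:pairmean}. Their covariance is at most $I$: sorting a pair preserves its sum and replaces its difference, which is independent of the sum, by the absolute value.

Let $f_n=(N+1-2n)/\sqrt\pi$. Then $\one^\top f=0$ and $M_pf=f-\E\hat\xi(t+1)$. Therefore
\[
z(t+1)-f=M_p(z(t)-f)+\hat\xi(t+1)-\E\hat\xi(t+1).
\]
Apply Lemma~\ref{lem:decay} to the deterministic sequence $M_{t\bmod2}$, with $B=2$ and $w=1/8$. Since $\|f\|^2\le N^3$ and $b_k^2=o(1/N)$,
\begin{align*}
\E\|(I-J)z(k)-f\|^2&\le Nb_k^2\|f\|^2+N\Big(1+\sum_nb_n^2\Big)\\
&=o(N^3).
\end{align*}
By exchangeability, $R_i(k)$ has the law of a uniformly chosen entry of $(I-J)z(k)$. So $\sqrt\pi R_i(k)/N$ converges in law to the uniform distribution on $[-1,1]$. By \eqref{eq:dR} and independence, the two error probabilities are $\E\,Q(\gamma\mp\sqrt{N/k}\,R_i(k))$. The claim follows because $Q$ is bounded and continuous, with limits $1$ and $0$ at $-\infty$ and $+\infty$.
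\end{proof}

\section{Summary}
We gave matching bounds on the worst case subexponential factor in the error probability of Gaussian running consensus. For fixed $\kappa$, $B$ and $w\le1/8$, the delay has order $N^2$ on deterministic networks, $N^3$ on networks that react to past data, and $N^4$ on networks that may depend on all the data. A lookahead of $N$ steps already gives the last order. The connectivity conditions of~\cite{source} thus guarantee the Chernoff rate under every schedule, while the finite time guarantee depends on what the scheduler knows. Our bounds are tight in $N$, $w$, $\kappa$ and $\ell$. They are also tight in $B$ for deterministic and causal schedules; we have not determined the dependence on $B$ for schedules with lookahead.

\begin{thebibliography}{99}
\bibitem{braca08} P.~Braca, S.~Marano, and V.~Matta, ``Enforcing consensus while monitoring the environment in wireless sensor networks,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.
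\bibitem{braca10} P.~Braca, S.~Marano, V.~Matta, and P.~Willett, ``Asymptotic optimality of running consensus in testing binary hypotheses,'' \emph{IEEE Trans. Signal Process.}, vol.~58, 2010.
\bibitem{source} D.~Bajovi\'c, D.~Jakoveti\'c, J.~Xavier, B.~Sinopoli, and J.~M.~F. Moura, ``Distributed detection over time varying networks: Large deviations analysis,'' arXiv:1010.5163, 2010.
\bibitem{noot} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009; arXiv:0711.4179.
\bibitem{random} D.~Bajovi\'c, D.~Jakoveti\'c, J.~Xavier, B.~Sinopoli, and J.~M.~F. Moura, ``Distributed detection over random networks: Large deviations performance analysis,'' arXiv:1012.4668, 2010.
\bibitem{nongauss} D.~Bajovi\'c, D.~Jakoveti\'c, J.~M.~F. Moura, J.~Xavier, and B.~Sinopoli, ``Large deviations performance of consensus+innovations distributed detection with non-Gaussian observations,'' arXiv:1111.4555, 2011.
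\bibitem{inaccuracy} D.~Bajovi\'c, ``Inaccuracy rates for distributed inference over random networks with applications to social learning,'' arXiv:2208.05236, 2022.
\bibitem{shahrampour} S.~Shahrampour, A.~Rakhlin, and A.~Jadbabaie, ``Distributed detection: Finite-time analysis and impact of network topology,'' arXiv:1409.8606, 2014.
\bibitem{nou} A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{huang} B.~Huang and I-H.~Wang, ``On the price of decentralization in decentralized detection,'' arXiv:2409.00728, 2024.
\bibitem{scala} F.~Scala, M.~Carpentiero, V.~Matta, and A.~H. Sayed, ``Performance evaluation of social learning,'' arXiv:2606.09176, 2026.
\bibitem{carpentiero} M.~Carpentiero, F.~Scala, V.~Matta, and A.~H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.
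\bibitem{canonne} C.~L. Canonne, S.~B. Hopkins, J.~Li, A.~Liu, and S.~Narayanan, ``The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination,'' in \emph{Proc. IEEE FOCS}, 2023.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{nash} L.~Saloff-Coste and J.~Z\'u\~niga, ``Merging for inhomogeneous finite Markov chains, part II: Nash and log-Sobolev inequalities,'' \emph{Ann. Probab.}, vol.~39, 2011.
\bibitem{knuth} D.~E. Knuth, \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}, 2nd~ed. Addison-Wesley, 1998.
\end{thebibliography}
\end{document}
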